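\documentclass[preprint,12pt]{elsarticle}
\usepackage{times,amsmath,amssymb,bm,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\Qv}{\bm Q_{\bm v\bm v}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof for Fusion Inspired Channel Design\\ with White Conditional Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the design of a secondary linear Gaussian channel whose output is fused with that of a fixed primary channel. Wang, Wang and Scharf found the channel matrix that maximizes the information gain under a total power constraint, in the case where the conditional covariance of the secondary signal given the primary signal is a positive multiple of the identity. We give a short, self-contained proof of their theorem. Information and power are written as integrals over one scalar level, and the integrands are compared by a dimension count. This comparison determines the singular vectors, their pairing and the power allocation together. It uses no stationarity conditions, no search over permutations, no majorization theory and no quoted determinant inequality. The proof allows repeated eigenvalues and any number of measurements, and its equality case identifies all optimal matrices.
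\end{abstract}

\end{frontmatter}

\section{Introduction}

Let a signal $\bm\theta$ be observed through the pair of linear channels
\begin{equation}\label{eqn:system}
\begin{array}{l}
\bm x=\bm F\bm\theta+\bm u\\
\bm y=\bm G\bm\phi+\bm v,
\end{array}
\end{equation}
where $\bm\phi$ is a second signal correlated with $\bm\theta$, the vectors $\bm u$ and $\bm v$ are noises, and all variables are jointly Gaussian. The primary matrix $\bm F$ is given. The secondary matrix $\bm G$ is to be chosen, within the budget $\tr(\bm G\bm G^T)\le P$, so that $\bm y$ adds as much information about $\bm\theta$ as possible. The objective is not concave in $\bm G$. Nevertheless, Wang, Wang and Scharf \cite[Theorem~1]{WWS} obtained a closed-form solution when $\bm\phi$ is conditionally white given $\bm\theta$. Their design sends the strongest signal modes into the quietest noise modes, and divides the power by a mercury/waterfilling rule.

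Problems of this kind are usually solved in two stages: the matrix is first shown to be diagonal in suitable bases, and a scalar allocation problem is then solved. There are two standard methods for the first stage, reviewed in \cite{XJZ}. The method of \cite{WWS} studies stationary points of a Lagrangian. Stationarity leaves open the pairing of the modes and the set of modes that receive power, so further arguments are needed. The other method relies on majorization and on eigenvalue inequalities for determinants and traces \cite{PCL,XMZ}. A closely related problem, with a different power constraint, is the design of an amplify-and-forward relay \cite{TH,SDR,Taricco}.

In this paper, we prove the theorem of \cite{WWS} for the conditionally white case by one chain of inequalities. An arbitrary channel is built up from zero by raising a level $z$. If $k$ of its directions are still growing at level $z$, they gain information no faster than the $k$ strongest signal modes, and they spend power no slower than the $k$ quietest noise modes. Hence the best possible choice is to let the $i$th pair of modes grow exactly as long as its gain exceeds the price of its power. That choice is the design of \cite{WWS}. The only eigenvalue inequality needed is interlacing, whose three-line proof is included.

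Section~\ref{Sec:Overview} sets up the problem and introduces the levels. Section~\ref{Sec:Solution} states the level bounds and the theorem. Section~\ref{Sec:Discussion} compares the argument with earlier ones, and Section~\ref{Sec:Conclusions} concludes. The complete proofs are in the two appendices.

\textit{Notation}: Matrices and column vectors are set in bold. We write $\bm Q_{\bm z_1\bm z_2}$ for a covariance and $\bm Q_{\bm z_1\bm z_1|\bm z_2}$ for a conditional covariance. For symmetric matrices, $\bm X\succeq\bm Y$ means that $\bm X-\bm Y$ is positive semidefinite. Matrix square roots are positive semidefinite, logarithms are natural, and $[c]^+=\max\{c,0\}$. Empty sums are zero.

\section{Overview}\label{Sec:Overview}

\subsection{Problem Statement}

Let $\bm\phi\in\mathbb R^q$ and $\bm y\in\mathbb R^t$, with $t$ and $q$ arbitrary, and put $n=\min\{t,q\}$. The model is that of \cite[Sections~2 and~3]{WWS}:
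\begin{itemize}
\item[$a1)$] The pair $(\bm\theta,\bm\phi)$ is Gaussian, and $\bm Q_{\bm\theta\bm\theta}$ is positive definite.
\item[$a2)$] The noises are centered Gaussian vectors with positive definite covariances, and $\bm u$, $\bm v$, $(\bm\theta,\bm\phi)$ are independent.
\item[$a3)$] $\bm Q_{\bm\phi\bm\phi|\bm\theta}=\sigma^2\bm I_q$ for some $\sigma^2>0$.
\end{itemize}
Define $\bm M=\bm Q_{\bm\phi\bm\theta}\bm Q_{\bm\theta\bm\theta}^{-1}$ and $\bm A=\bm M\bm Q_{\bm\theta\bm\theta|\bm x}\bm M^T$. The covariance of $\bm y$ given $(\bm x,\bm\theta)$ is $\sigma^2\bm G\bm G^T+\Qv$, and its covariance given $\bm x$ alone is larger by $\bm G\bm A\bm G^T$. Thus the information gain $D(\bm G)=I(\bm\theta;\bm x,\bm y)-I(\bm\theta;\bm x)$ satisfies
\[
2D(\bm G)=\log\det[\bm I_t+(\sigma^2\bm G\bm G^T+\Qv)^{-1}\bm G\bm A\bm G^T].
\]
This is unchanged when $(\bm A,\Qv,\sigma^2)$ is replaced by $(\bm A/\sigma^2,\Qv/\sigma^2,1)$, so from now on $\sigma^2=1$, as in \cite{WWS}. Since $\det(\bm I+\bm X\bm Y)=\det(\bm I+\bm Y\bm X)$,
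\begin{equation}\label{Eqn:gain}
2D(\bm G)=\log\det[\bm I_q+\bm A^{1/2}\bm G^T(\bm G\bm G^T+\Qv)^{-1}\bm G\bm A^{1/2}].
\end{equation}
The design problem is
\begin{equation}\label{Eqn:problem}
\max_{\bm G\in\mathbb R^{t\times q}}D(\bm G)\quad\text{subject to}\quad\tr(\bm G\bm G^T)\le P.
\end{equation}
It is trivial if $P=0$ or $\bm A=\bm 0$, because every feasible matrix then has zero gain.

\subsection{A Decomposition of the Channel into Levels}

For any $\bm G$, write a singular value decomposition (SVD) of the whitened channel as
\begin{equation}\label{Eqn:svd}
\bm H:=\Qv^{-1/2}\bm G=\sum_{j=1}^n\sqrt{\frac{z_j}{1-z_j}}\;\bm\ell_j\bm r_j^T,\qquad 1>z_1\ge\dots\ge z_n\ge0,
\end{equation}
with orthonormal $\bm\ell_j\in\mathbb R^t$ and orthonormal $\bm r_j\in\mathbb R^q$. We call $z_j$ the \textit{level} of the $j$th direction and set $z_{n+1}=0$. Substitution gives
\begin{align}
\bm G^T(\bm G\bm G^T+\Qv)^{-1}\bm G&=\bm H^T(\bm H\bm H^T+\bm I_t)^{-1}\bm H=\sum_{j=1}^n z_j\bm r_j\bm r_j^T,\label{Eqn:right}\\
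\tr(\bm G\bm G^T)&=\tr(\Qv\bm H\bm H^T)=\sum_{j=1}^n\frac{z_j}{1-z_j}\,\bm\ell_j^T\Qv\bm\ell_j.\label{Eqn:left}
\end{align}
One may picture all directions starting at level zero and rising together, with the $j$th stopping when it reaches $z_j$. The number still rising at level $z$ is
\[
k(z)=\#\{j:z_j>z\}.
\]

\section{Analytical Solution}\label{Sec:Solution}

Take ordered eigendecompositions, with $\bm U_{\bm\xi}$ and $\bm U_{\bm v}$ orthogonal,
\begin{equation}\label{Eqn:eig}
\begin{aligned}
\bm A&=\bm U_{\bm\xi}\Diag(a_1,\dots,a_q)\bm U_{\bm\xi}^T,& &a_1\ge\dots\ge a_q\ge0,\\
\Qv&=\bm U_{\bm v}\Diag(b_1,\dots,b_t)\bm U_{\bm v}^T,& &0<b_1\le\dots\le b_t.
\end{aligned}
\end{equation}
In the notation of \cite{WWS}, $a_i=\sigma^2_{\bm\xi,i}$ and $b_i=\sigma^2_{\bm v,i}$. Lemma~\ref{lemma:levels} bounds both information and power in terms of the count $k(z)$.

\begin{lemma}\label{lemma:levels}
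Under $a1)$--$a3)$ with $\sigma^2=1$, every $\bm G\in\mathbb R^{t\times q}$ satisfies
\begin{equation}\label{Eqn:bounds}
2D(\bm G)\le\int_0^1\sum_{i=1}^{k(z)}\frac{a_i}{1+a_iz}\,dz,\qquad
\tr(\bm G\bm G^T)\ge\int_0^1\sum_{i=1}^{k(z)}\frac{b_i}{(1-z)^2}\,dz.
\end{equation}
If both are equalities, then for every $k$ with $z_k>z_{k+1}$,
\begin{equation}\label{Eqn:equality}
\sum_{j=1}^k\bm r_j^T\bm A\bm r_j=\sum_{j=1}^k a_j,\qquad
\sum_{j=1}^k\bm\ell_j^T\Qv\bm\ell_j=\sum_{j=1}^k b_j.
\end{equation}
\end{lemma}
The proof is in \ref{Appen:lemma}.

Subtracting a multiple of the second bound from the first, and keeping only the positive terms under the integral, gives the theorem of Wang, Wang and Scharf. Their hypothesis of distinct eigenvalues is needed only for its last sentence.

\begin{Theorem}\label{thm:main}
Assume $a1)$--$a3)$ with $\sigma^2=1$, and let $\bm A\ne\bm0$ and $P>0$. There is exactly one $\mu>0$ for which the numbers
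\begin{equation}\label{Eqn:power}
P_i=\frac{b_i}{2(1+a_i)}\left[-(2+a_i)+\sqrt{a_i^2+\frac{4(1+a_i)a_i}{2\mu b_i}}\,\right]^+,\qquad i=1,\dots,n,
\end{equation}
have sum $P$. The positive ones are $P_1,\dots,P_\kappa$, where $1\le\kappa\le\operatorname{rank}(\bm A)$. Let $\bm\Lambda^\ast\in\mathbb R^{t\times q}$ be diagonal with entries $\lambda_{ii}^\ast=\sqrt{P_i}$. Then
\begin{equation}\label{Eqn:Gstar}
\bm G^\ast=\bm U_{\bm v}\bm\Lambda^\ast\bm U_{\bm\xi}^T
\end{equation}
solves problem~\eqref{Eqn:problem}. Conversely, every solution has this form for some choice of the eigendecompositions~\eqref{Eqn:eig}. If the eigenvalues of $\Qv$ and the nonzero eigenvalues of $\bm A$ are simple, the solution is unique up to the signs of $\lambda^\ast_{11},\dots,\lambda^\ast_{\kappa\kappa}$.
\end{Theorem}
The proof is in \ref{Appen:theorem}.

The number $\mu$ is a price per unit of power. At this price, raising the $i$th pair of modes through level $z$ changes $2D-2\mu\tr(\bm G\bm G^T)$ at the rate
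\begin{equation}\label{Eqn:h}
h_i(z)=\frac{a_i}{1+a_iz}-\frac{2\mu b_i}{(1-z)^2},\qquad 0\le z<1.
\end{equation}
The optimal channel raises each pair until this rate falls to zero. A pair with $h_i(0)\le0$ is never used. In the mercury/waterfilling picture of \cite{WWS}, it is a vessel whose base $2b_i/a_i$ already reaches the water line $1/\mu$.

\begin{example}
Let $\bm A=\Diag(4,3,1)$, $\Qv=\Diag(1,2,4)$ and $P=2$. For $\mu=1/6$ we have $h_1(1/2)=0$, $h_2(1/3)=0$ and $h_3(0)<0$. The levels $(1/2,1/3,0)$ use the powers $(1,1,0)$, which exhaust the budget. Hence $\bm G^\ast=\Diag(1,1,0)$, with gain $\frac12\log6$, and the solutions are exactly the four matrices $\Diag(\pm1,\pm1,0)$.
\end{example}

\section{Discussion on Earlier Proofs}\label{Sec:Discussion}

The proof in \cite{WWS} has three parts. It first differentiates a matrix Lagrangian and, using distinct eigenvalues, shows that a maximizer written in the bases~\eqref{Eqn:eig} has at most one nonzero entry in each row and column. It next optimizes over two permutations, omitting the details and referring to a similar argument in \cite{WWS2}. It finally solves a scalar problem and checks second derivatives. Here Lemma~\ref{lemma:levels} and the single display~\eqref{Eqn:chain} replace all three parts, including the omitted one.

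The shortest earlier route that we know of is to adapt the inequality method used for precoders and relays \cite{XMZ,Taricco}. One whitens the noise, passes to the SVD~\eqref{Eqn:svd}, and quotes
\begin{equation}\label{Eqn:classical}
2D(\bm G)\le\sum_{i=1}^n\log(1+a_iz_i),\qquad \tr(\bm G\bm G^T)\ge\sum_{i=1}^n\frac{b_iz_i}{1-z_i}.
\end{equation}
The first bound is a form of Fiedler's determinant inequality \cite{Fiedler}, and the second is a trace inequality of von Neumann type \cite[Chapter~9]{MOA}. One then verifies that the remaining scalar program is convex and solves its Karush--Kuhn--Tucker conditions.

That route is brief on the page because the quoted inequalities contain the alignment and the pairing. The determinant inequality is usually proved by an extremal argument over the unitary group, or by a majorization theorem for the eigenvalues of a sum or product followed by a convexity theorem \cite{Bhatia,MOA}. The bounds in Lemma~\ref{lemma:levels} integrate to~\eqref{Eqn:classical}, so they are not new as inequalities. The simplification comes from proving and using them one level at a time. At a fixed level all growing directions have the same weight $z$, so there is nothing to rearrange, and a dimension count suffices. The scalar program reduces to $c\le[c]^+$. The equality cases, which must be supplied separately when~\eqref{Eqn:classical} is quoted, can be read off from the integrands.

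The individual devices are standard. The whitened SVD is taken from the literature just cited. Integration over superlevel sets is the layer cake representation \cite[Theorem~1.13]{LL}. Recovering information by integrating an error covariance is the idea behind the relations of \cite{GSV,PV}. Certifying a constrained optimum by a global maximum of the Lagrangian is Everett's method \cite{Everett}. We are not aware of an earlier proof of Theorem~\ref{thm:main} that combines them in this way.

\section{Conclusions}\label{Sec:Conclusions}

For a conditionally white secondary signal, the optimal fusion channel of \cite{WWS} follows from comparing information and power at each level of an arbitrary channel. The comparison is global, it is unaffected by repeated eigenvalues or by the number of measurements, and it describes every maximizer. It relies on $a3)$, which lets one SVD give both \eqref{Eqn:right} and \eqref{Eqn:left}. We make no claim about a general conditional covariance, which \cite{WWS} treats numerically.

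\appendix

\section{Proof of Lemma~\ref{lemma:levels}}\label{Appen:lemma}

We use one half of Cauchy's interlacing theorem. Let $\lambda_i(\cdot)$ denote the $i$th largest eigenvalue. If $\bm S$ is symmetric and $\bm V$ has $k$ orthonormal columns, then
\begin{equation}\label{Eqn:interlace}
\lambda_i(\bm V^T\bm S\bm V)\le\lambda_i(\bm S),\qquad i=1,\dots,k.
\end{equation}
Indeed, by counting dimensions, the span of the first $i$ eigenvectors of $\bm V^T\bm S\bm V$ contains a unit vector $\bm w$ such that $\bm V\bm w$ is orthogonal to the first $i-1$ eigenvectors of $\bm S$. The number $(\bm V\bm w)^T\bm S(\bm V\bm w)$ is at least the left side of~\eqref{Eqn:interlace} and at most the right side.

\textit{Power.} Since $z_j/(1-z_j)=\int_0^{z_j}(1-z)^{-2}dz$, equation~\eqref{Eqn:left} reads
\[
\tr(\bm G\bm G^T)=\int_0^1\frac{1}{(1-z)^2}\sum_{j=1}^{k(z)}\bm\ell_j^T\Qv\bm\ell_j\,dz.
\]
Summing \eqref{Eqn:interlace} with $\bm S=-\Qv$ and $\bm V=[\bm\ell_1,\dots,\bm\ell_{k(z)}]$ shows that the inner sum is at least $b_1+\dots+b_{k(z)}$.

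\textit{Information.} Cut off all levels at $z$, and define
\[
\bm J(z)=\bm I_q+\sum_{j=1}^n\min\{z,z_j\}\,\bm A^{1/2}\bm r_j\bm r_j^T\bm A^{1/2}.
\]
This path is continuous and piecewise linear. It has $\bm J(0)=\bm I_q$, and $\log\det\bm J(1)=2D(\bm G)$ by \eqref{Eqn:gain} and \eqref{Eqn:right}. Fix $z\in(0,1)$ different from every $z_j$, and put $k=k(z)$ and $\bm W=\bm A^{1/2}[\bm r_1,\dots,\bm r_k]$. Only the first $k$ terms are growing, and the others are positive semidefinite, so
\[
\bm J'(z)=\bm W\bm W^T,\qquad \bm J(z)\succeq\bm I_q+z\bm W\bm W^T.
\]
By \eqref{Eqn:interlace} with $\bm S=\bm A$, the eigenvalues $\alpha_i=\lambda_i(\bm W^T\bm W)$ satisfy $0\le\alpha_i\le a_i$. Inversion reverses the order of positive definite matrices, and therefore
\begin{align*}
\frac{d}{dz}\log\det\bm J(z)=\tr[\bm W^T\bm J(z)^{-1}\bm W]
&\le\tr[\bm W^T(\bm I_q+z\bm W\bm W^T)^{-1}\bm W]\\
&=\sum_{i=1}^k\frac{\alpha_i}{1+\alpha_iz}\le\sum_{i=1}^k\frac{a_i}{1+a_iz}.
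\end{align*}
Integration over $(0,1)$ completes the proof of \eqref{Eqn:bounds}.

\textit{Equality.} If both bounds are equalities, the pointwise inequalities above are equalities for almost every $z$. When $z_k>z_{k+1}$, choose such a $z$ in $(z_{k+1},z_k)$, where $k(z)=k$. The power step gives the second identity in \eqref{Eqn:equality}. The information step gives $\alpha_i=a_i$ for $i\le k$, and summing gives the first. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{Appen:theorem}

\textit{The powers.} For $\mu>0$, the function $h_i$ in \eqref{Eqn:h} decreases strictly to $-\infty$. Hence it is positive exactly on an interval $[0,z_i^\ast)$, where $z_i^\ast=0$ if $a_i\le2\mu b_i$, and $z_i^\ast$ is its zero otherwise. With $w=b_iz/(1-z)$, the equation $h_i(z)=0$ becomes the quadratic
\[
2\mu\,(b_i+w)\bigl(b_i+(1+a_i)w\bigr)=a_ib_i.
\]
Formula~\eqref{Eqn:power} is the positive part of its larger root, and that root is positive exactly when $a_i>2\mu b_i$. Thus $P_i=b_iz_i^\ast/(1-z_i^\ast)$ in both cases.

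As a function of $\mu$, the sum $\sum_iP_i$ is continuous and strictly decreasing while positive. It vanishes for large $\mu$, and it tends to infinity as $\mu\to0$ because $a_1>0$. So it equals $P$ for exactly one $\mu$, which we now fix. The statement about $\kappa$ holds because $a_i/b_i$ is nonincreasing and $P_i>0$ requires $a_i>0$.

\textit{Optimality.} For every $\bm G$, Lemma~\ref{lemma:levels} gives
\begin{equation}\label{Eqn:chain}
\begin{aligned}
2D(\bm G)-2\mu\tr(\bm G\bm G^T)
&\le\int_0^1\sum_{i=1}^{k(z)}h_i(z)\,dz
\le\int_0^1\sum_{i=1}^n[h_i(z)]^+dz\\
&=\sum_{i=1}^n\bigl(\log(1+a_iz_i^\ast)-2\mu P_i\bigr)
=2D(\bm G^\ast)-2\mu P.
\end{aligned}
\end{equation}
The last step is \eqref{Eqn:gain} evaluated at \eqref{Eqn:Gstar}, using $P_i/(P_i+b_i)=z_i^\ast$. Thus $D(\bm G)\le D(\bm G^\ast)$ whenever $\tr(\bm G\bm G^T)\le P$. Since $\bm G^\ast$ has power $P$, it solves \eqref{Eqn:problem}.

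\textit{All solutions.} If $\bm G$ is a solution, both inequalities in \eqref{Eqn:chain} are equalities. The first gives \eqref{Eqn:equality}. The second says that $\sum_i\int_0^{z_i}h_i=\sum_i\int_0^{z_i^\ast}h_i$, which forces $z_i=z_i^\ast$ for all $i$.

Split $\{1,\dots,\kappa\}$ into maximal blocks of equal level. Both $a_i$ and $b_i$ are constant on a block: if $i<j$ and $(a_i,b_i)\ne(a_j,b_j)$, then $h_i>h_j$ everywhere, so the two functions have no common zero. We show, block by block, that $\bm A\bm r_j=a_j\bm r_j$. Let $\{m+1,\dots,k\}$ be a block, and suppose the claim holds for $j\le m$. The largest eigenvalue of $\bm A$ on the orthogonal complement of $\bm r_1,\dots,\bm r_m$ is $a_{m+1}$. Hence $\bm r_j^T\bm A\bm r_j\le a_{m+1}=a_j$ throughout the block, with equality only if $\bm A\bm r_j=a_j\bm r_j$. By \eqref{Eqn:equality}, equality holds for each such $j$. The same argument applied to $-\Qv$ gives $\Qv\bm\ell_j=b_j\bm\ell_j$ for $j\le\kappa$.

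Now \eqref{Eqn:svd} becomes $\bm G=\sum_{j\le\kappa}\sqrt{P_j}\,\bm\ell_j\bm r_j^T$. Completing these vectors to ordered eigenbases gives the form~\eqref{Eqn:Gstar}. If the eigenvalues of $\Qv$ and the nonzero eigenvalues of $\bm A$ are simple, then $\bm\ell_j$ and $\bm r_j$ are determined up to sign for $j\le\kappa$. \qed

\end{document}
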